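# On the Exact Convergence Rate of Off-Policy Policy Optimization with Inexact Density-Ratio Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of density-ratio methods in offline reinforcement learning usually charge any error in the ratio as a bias that more data cannot remove. We determine what a multiplicative error really costs. Suppose that the value class is realizable and that the weight class contains the density ratio of one comparator policy up to a factor $\Lambda$. Then there is no error floor. The minimax suboptimality from $n$ transitions scales as $n^{-1/p_\star}$, where $p_\star\ge2$ is an explicit function of $\Lambda$ and the discount factor $\gamma$. For example, $p_\star\approx7.8$ when $\Lambda=2$ and $\gamma=0.99$. We also find the exact exponent when no ratio is available and the data are only assumed to be exploratory.

The upper bound allows general function classes and needs neither Bellman completeness nor an invertible LSTD matrix. The lower bound holds even for linear classes with all policies covered. For linear classes, we attain the optimal exponent in polynomial time by reweighting the data with a power of the current uncertainty.

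## 1 INTRODUCTION

Offline policy optimization must cope with the mismatch between the data distribution and the occupancy of the policy being learned. Marginalized importance sampling (MIS) corrects the mismatch with a learned density ratio. Huang and Jiang (2022) studied the convergence of this approach through the objective

$$
\max_{\pi\in\Pi}\max_{w\in\mathcal W}\min_{Q\in\mathcal Q}\ (1-\gamma)Q(\nu,\pi)+\hat{\mathbb E}\big[w\,(r+\gamma Q(s',\pi)-Q(s,a))\big]+\tfrac{\lambda_Q}{2}\hat{\mathbb E}[Q^2]-\tfrac{\lambda_w}{2}\hat{\mathbb E}[w^2]. \tag{1}
$$

They reach an $\varepsilon$-stationary point with $O(\varepsilon^{-3})$ stochastic gradients, up to a bias that includes the approximation error of $\mathcal W$. Their analysis needs linear classes, and it assumes exploratory data and an invertible LSTD matrix for every policy. They ask whether conditions on the optimal policy alone can suffice, and whether nonlinear classes can be handled.

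Behind these questions is a more basic one. A weight class will rarely contain the exact ratio, and nothing in the problem makes the LSTD matrix invertible. What is the best rate that any method can then achieve? We answer this with three results.

**The Exact Exponent.** Suppose some $w\in\mathcal W$ satisfies $w\le w^\pi\le\Lambda w$, where $w^\pi$ is the density ratio of the comparator. The minimax rate is $n^{-1/p_\star}$, where $p_\star$ is the smallest $p\ge2$ such that

$$
\frac{p}{p-1}\cdot\frac{\Lambda-1}{\Lambda-\Lambda^{-k}}\cdot\left(\frac{p\,(1-\Lambda^{-k})}{\Lambda-\Lambda^{-k}}\right)^{k}\ \ge\ \gamma,\qquad k=\frac1{p-1}.
$$

A companion formula gives the exponent under the exploratory-data assumption of Huang and Jiang, with no weight class at all. That exponent exceeds $3$ whenever $\gamma\ge0.9$. So without invertibility, no method finds unbiased $\varepsilon$-stationary points from $O(\varepsilon^{-3})$ transitions.

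**First Strategy: Threshold Tests.** We multiply the weights by indicators built from pairs of candidate value functions, and then choose a policy pessimistically. This attains the minimax rate for arbitrary finite classes. It needs coverage of the comparator only, and it does not need to know $\Lambda$. This answers the statistical form of both questions of Huang and Jiang.

**Second Strategy: Uncertainty-Weighted LSTD.** For linear classes, we build the weight features from the current confidence ellipsoid. This evaluates a policy at the optimal exponent in polynomial time. When all greedy policies are covered, policy iteration with this critic converges to the global optimum.

### 1.1 Related works

MIS was developed by Liu et al. (2018) and Uehara et al. (2020), among others. Guarantees for policy optimization either assume an exact ratio or pay for its approximation error additively (Xie and Jiang, 2020; Jiang and Huang, 2020; Zhan et al., 2022). The closest upper bounds for inexact ratios are those of van der Laan and Kallus (2026) and van der Laan et al. (2026), for policy evaluation. The former show that value realizability makes the ratio error a higher-order term. Without completeness, both bounds keep a term that vanishes only when the ratio error does.

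Without a weight class, BVFT (Xie and Jiang, 2021) learns from realizability alone under a strong pointwise condition on the transitions. Foster et al. (2022) showed that ordinary concentrability is insufficient. For admissible data, their bound at constant accuracy is exponential in the smaller of the horizon and the concentrability coefficient. Jia et al. (2024) bound the complexity of finite-horizon evaluation on both sides by an aggregated concentrability coefficient. Their two bounds are polynomially apart, so they do not determine an exponent. Our lower bound uses the planted subsets of Foster et al. and the aggregation viewpoint of Jia et al. The new part is a self-similar chain that exactly saturates our upper bound.

For linear classes, Perdomo et al. (2023) proved that invertibility is necessary for a broad family of linear estimators. They observed that BVFT can succeed without it, but is not computationally efficient.

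Our algorithms borrow several ideas:

- Tests built from pairs of candidates come from BVFT; see also Liu et al. (2025).
- Pessimism over tested value functions follows Xie et al. (2021) and Zanette and Wainwright (2022).
- For $p=2$ and exact weights, our key inequality is the classical stability argument for TD (Tsitsiklis and Van Roy, 1997; Sutton et al., 2016).
- The second strategy uses the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011), with weights in the spirit of Lewis weights (Cohen and Peng, 2015).

## 2 PRELIMINARY

### 2.1 Markov Decision Process

The MDP has finite but arbitrarily large state and action spaces, and action sets may depend on the state. Rewards lie in $[0,1]$, the discount factor is $\gamma\in(0,1)$, and the initial state distribution $\nu$ is known.

Write $x=(s,a)$. A policy $\pi$ induces a transition kernel $P^\pi$ on pairs and an initial law $\nu^\pi$. We write $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$ and $f(\nu,\pi)=\mathbb E_{\nu^\pi}f$. The return is $J(\pi)=Q^\pi(\nu,\pi)$, and $\pi^*$ is an optimal policy, greedy for $Q^*$. For any nonnegative measure $\rho$, we write $\mathbb E_\rho f=\sum_x\rho(x)f(x)$.

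The data are $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, and $\hat{\mathbb E}$ is their empirical average. Define

$$
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu^\pi(P^\pi)^t,\qquad d^\pi_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\mu(P^\pi)^t,\qquad w^\pi=d^\pi/\mu .
$$

Members of $\mathcal Q$ take values in $[0,1/(1-\gamma)]$. Members of $\mathcal W$ take values in $[0,B]$, where $B\ge1$.

### 2.2 Assumptions

**Assumption 1 (Realizability).** $Q^\pi\in\mathcal Q$ for every $\pi\in\Pi$.

We consider two alternative coverage conditions on a policy $\pi$.

- **(A) Approximate ratio.** Some $w\in\mathcal W$ satisfies $w\mu\le d^\pi\le\Lambda w\mu$, where $\Lambda>1$.
- **(E) Exploratory data.** $d^\pi\le C\mu$ and $d^\pi_\mu\le C\mu$, where $C>1$.

Huang and Jiang assume (E) for all policies. It also holds whenever the data are admissible and have concentrability $C$ in the sense of Foster et al. (2022). One definition covers both conditions.

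**Definition 2.1 (Corrector).** Let $\Lambda>1$ and $\sigma\in\{0,1\}$. Let $w$ take values in $[0,B]$ with $\mathbb E_\mu w\le1$, and put $\rho=w\mu$. We call $w$ a $(\Lambda,\sigma)$-*corrector* for $\pi$ if some function $u$ with values in $[1,\Lambda]$ satisfies

$$
u\rho\ \ge\ \sigma\rho+\gamma\,(u\rho)P^\pi . \tag{2}
$$

Under (A), $w$ is a $(\Lambda,0)$-corrector, with $u\rho=d^\pi$. Under (E), the constant $w\equiv1$ is a $(\Lambda,1)$-corrector, with $\Lambda=C/(1-\gamma)$ and $u\rho=d^\pi_\mu/(1-\gamma)$. In both cases $d^\pi\le\Lambda\rho$. We always pair the two conditions with these values of $(\Lambda,\sigma)$.

### 2.3 Useful Properties

**Definition 2.2 (Critical exponent).** For $p>1$, let $k=1/(p-1)$ and

$$
a_p=\frac{\Lambda-1}{\Lambda-\sigma-(1-\sigma)\Lambda^{-k}},\qquad b_p=\frac{1-\Lambda^{-k}}{\Lambda-\sigma-(1-\sigma)\Lambda^{-k}},\qquad \Gamma(p)=\frac{p}{p-1}\,a_p\,(p\,b_p)^{k}.
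$$

Set $p_c=\inf\{p>1:\Gamma(p)\ge\gamma\}$ and $p_\star=\max\{2,p_c\}$.

All our results rest on the following dichotomy, proved in Appendix A.

**Property 2.3.**

**(a)** Suppose $\Gamma(p)\ge\gamma$, and let $w$ be a $(\Lambda,\sigma)$-corrector for $\pi$. For every function $h\ge0$ and every $\bar p\ge p$,

$$
\mathbb E_\rho\big[h^{\bar p-1}(h-\gamma P^\pi h)\big]\ \ge\ \big(1-\gamma^{1-p/\bar p}\big)\,\mathbb E_\rho\big[h^{\bar p}\big]. \tag{3}
$$

**(b)** Suppose $\Gamma(p)<\gamma$. Then there are $q\in(0,1)$ and $t_+>t_->0$ with

$$
\gamma\big(qt_++(1-q)t_-\big)>1,\qquad \gamma\big(qt_+^p+(1-q)\Lambda t_-^p\big)<q+(1-q)\Lambda-\sigma. \tag{4}
$$

**(c)** The number $p_c$ is finite. For $p>1$, we have $\Gamma(p)\ge\gamma$ exactly when $p\ge p_c$.

Part (a) says that a value error can be detected by testing the Bellman residual against a high enough power of that error. Part (b) is the building block for an error that lower powers cannot detect.

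## 3 THE UNAVOIDABLE EXPONENT

**Theorem 3.1 (Lower bound).** Fix $\gamma$ and either (A) or (E), and suppose $p_c>2$. There is $c>0$, depending only on $(\Lambda,\sigma,\gamma)$, with the following property. For all $n\ge d\ge1$ there is a family of MDPs with common $\nu,\mu,\Pi,\mathcal Q,\mathcal W$ such that:

1. $|\Pi|=|\mathcal Q|=2^d$, $|\mathcal W|\le2^d$ and $B\le2$. The class $\Pi$ consists of all deterministic policies.
2. $\mathcal Q$ lies in a linear space of dimension $d+1$ and contains $Q^\pi$ for every policy.
3. The chosen coverage condition holds for every $\pi\in\Pi$, with a known corrector.
4. Every algorithm satisfies, on some member of the family,
$$
\mathbb E\big[J(\pi^*)-J(\hat\pi)\big]\ \ge\ c\,(d/n)^{1/p_\star}.
$$

The proof is in Appendix B. It arranges states in levels $z>\varepsilon$. Level $z$ carries a value difference of order at most $z$, and has data mass proportional to $(\varepsilon/z)^p$. The first inequality in (4) lets the observed dynamics pass the value difference to higher levels without revealing its sign. The second keeps the true occupancy within the allowed factor. The sign is visible only at $z>1$, and reaching that level takes about $\varepsilon^{-p}$ samples.

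Theorem 4.1 below matches this bound up to a constant when $d\ge\log n$, and up to a logarithm otherwise. When $p_c\le2$, the standard bandit bound $\sqrt{d/n}$ applies instead. Hence $p_\star$ is the minimax exponent in all cases.

**Approximate ratios.** Under (A), $\Gamma(2)=4\Lambda/(\Lambda+1)^2$. So $p_\star=2$ exactly when $(\Lambda-1)/(\Lambda+1)\le\sqrt{1-\gamma}$. Past that point, learning remains possible but slows down. For $\gamma=0.99$:

| $\Lambda$ | $1.2$ | $2$ | $4$ |
|---|---|---|---|
| $p_\star$ | $2$ | $\approx7.8$ | $\approx25$ |

For fixed $\Lambda$ and $\gamma\to1$, expanding $\log\Gamma$ in $k$ gives $(1-\gamma)p_\star\to y-1-\log y$, where $y=\log\Lambda/(\Lambda-1)$.

**Exploratory data.** Under (E), $p_\star>3$ exactly when $\gamma^2(\Lambda+\sqrt\Lambda)>27/4$. This holds for every $C>1$ once $\gamma\ge0.9$. Asking only for a stationary point does not avoid the lower bound.

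**Corollary 3.2.** In the family of Theorem 3.1 with $d=2$, there is a policy class $\{\pi_\theta\}_{\theta\in\mathbb R}$ whose log-probabilities have first and second derivatives bounded by absolute constants, and for which every algorithm has
$$
\mathbb E\,|\nabla_\theta J(\pi_{\hat\theta})|\ge c'n^{-1/p_\star}
$$
on some member of the family. Here $c'>0$ depends only on $(\Lambda,\sigma,\gamma)$.

## 4 Strategy 1: Pessimism with Threshold Tests

Property 2.3(a) suggests testing against a power of $Q^\pi-Q$. The learner does not know $Q^\pi$, but it can try every candidate. It does not know the right power either, but every power is a mixture of thresholds.

Define the normalized TD error
$$
\mathrm{td}^\pi_Q=(1-\gamma)\big(r+\gamma Q(s',\pi)-Q(s,a)\big)\in[-1,1].
$$

> **Algorithm 1: Pessimism with Threshold Tests**
>
> 1. Set $\alpha=n^{-1}\log(5n|\Pi||\mathcal Q||\mathcal W|/\delta)$.
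> 2. Let $\Psi(Q)$ consist of the functions $w\,\mathbf 1\{Q'-Q>\tau\}$ and $w\,(Q'-Q)_+$, over all $w\in\mathcal W$, $Q'\in\mathcal Q$ and $\tau\ge0$.
> 3. Accept $Q$ for $\pi$ if $\hat{\mathbb E}[\psi\,\mathrm{td}^\pi_Q]\le\sqrt{\alpha\,\hat{\mathbb E}[\psi^2]}$ for all $\psi\in\Psi(Q)$.
> 4. Output the policy $\hat\pi$ that maximizes $\min\{Q(\nu,\pi):Q\text{ is accepted for }\pi\}$. Discard policies with no accepted $Q$.

**Theorem 4.1 (Upper bound).** Let $\Pi,\mathcal Q,\mathcal W$ be finite, and let Assumption 1 hold. Let $\pi\in\Pi$ satisfy (A), or satisfy (E) with $1\in\mathcal W$. Take any $p>1$ with $p\ge p_c$ and $p\ne2$, and put $\kappa=3p/|p-2|$. With probability at least $1-\delta$,

$$
J(\pi)-J(\hat\pi)\ \le\ \frac{2\Lambda}{(1-\gamma)^2}\,\tau_0,\qquad \tau_0:=\left(\frac{16\,\kappa^3B\,\alpha}{(1-\gamma)^2}\right)^{1/\max\{2,p\}} .
$$

The rate is therefore $O(\alpha^{1/p_\star})$ whenever $p_c\neq2$. If $p_c=2$, the choice $p=2+1/\log n$ loses only a polylogarithmic factor. No policy other than $\pi$ needs to be covered.

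If all greedy policies are covered, it is enough to realize $Q^*$.

**Corollary 4.2.** Suppose $\mathcal Q$ is finite, $Q^*\in\mathcal Q$, and the greedy policy of every $Q\in\mathcal Q$ satisfies (E). With probability at least $1-\delta$, a two-sided variant of Algorithm 1 achieves
$$
J(\pi^*)-J(\hat\pi)\le 4C\Lambda\tau_0/(1-\gamma)^2 .
$$
Here $\tau_0$ is as above, with $B=1$ and $\alpha=n^{-1}\log(14n|\mathcal Q|/\delta)$.

Both proofs are in Appendix C.

## 5 Strategy 2: Uncertainty-Weighted LSTD

Algorithm 1 enumerates its classes. We now return to the linear setting of (1), with value features $\phi(x)\in\mathbb R^d$ satisfying $\|\phi(x)\|\le1$, and weight features $\phi_w(x)\in\mathbb R^{d_w}$. Fix $R\ge1/(1-\gamma)$. Call $\pi$ *linearly realizable* if $Q^\pi=\phi^\top\xi^\pi$ with $\|\xi^\pi\|\le R$.

The idea is to apply (3) to the width of a confidence ellipsoid, which is computable, in place of the unknown error. As long as the width is large on average, (3) shows that one explicit reweighting of the data shrinks the ellipsoid.

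> **Algorithm 2: Uncertainty-Weighted LSTD**
>
> 1. Set $\bar p=p_\star+1/\log n$, $K=\lfloor d\log(1+4n)\rfloor+1$, $\ell=\log(4Kdd_w/\delta)$, $\lambda=Kdd_w\ell$ and $A_0=I$. Form $K$ disjoint batches of size $n_0=\lfloor n/K\rfloor$.
> 2. For $j=0,\dots,K-1$, using batch $j$:
>    - Let $h_j(x)=\sqrt{\phi(x)^\top A_j^{-1}\phi(x)}$.
>    - Let $H_j$ be the orthogonal projection in $\mathbb R^{n_0}$ onto the column space of the matrix with rows $h_j(x_i)^{\bar p-2}\,\phi_w(x_i)\otimes\phi(x_i)$.
>    - Let $X_j$ have rows $\phi(x_i)-\gamma\phi(s_i',\pi)$, and let $y_j$ be the vector of rewards.
>    - Set $A_{j+1}=A_j+X_j^\top H_jX_j/\lambda$.
> 3. Output $\hat Q=\phi^\top\hat\xi$, where $\hat\xi$ minimizes $\|\xi\|^2+\lambda^{-1}\sum_j\|H_j(y_j-X_j\xi)\|^2$.

Each term $\|H_j(y_j-X_j\xi)\|^2$ is the value of a quadratically regularized maximization over weights, as in (1), but over the enlarged features. The algorithm uses $n\cdot\mathrm{poly}(d,d_w,|\mathcal A|)$ arithmetic operations. Below, $\tilde O$ hides logarithms and factors that depend only on $\gamma$ and the coverage constants.

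**Theorem 5.1 (Evaluation).** Let $\pi$ be linearly realizable, with a $(\Lambda,\sigma)$-corrector in the span of $\phi_w$. Let $n\ge\max\{K,3\}$ and $c=1-\gamma^{1-p_\star/\bar p}$. With probability at least $1-\delta$,

$$
\mathbb E_\rho|\hat Q-Q^\pi|\ \le\ \sqrt2R\left(\frac{64BK^2dd_w\ell}{c^2n}\right)^{1/\bar p}=\ \tilde O\Big(R\,\big(d^3d_w/n\big)^{1/p_\star}\Big).
$$

The algorithm does not need to know which element of the span is the corrector. Under (A) or (E), the error of $\hat Q(\nu,\pi)$ as an estimate of $J(\pi)$ is at most $\Lambda/(1-\gamma)$ times this bound.

**Theorem 5.2 (Global convergence).** Let $\Pi_g$ be the set of policies that are greedy for some $\phi^\top\xi$, with a fixed tie-breaking rule. Suppose each $\pi\in\Pi_g$ is linearly realizable, satisfies (E), and has a $(\Lambda,\sigma)$-corrector $w\ge w_0>0$ in the span of $\phi_w$. Run $T=\lceil C(1-\gamma)^{-1}\log n\rceil$ rounds of policy iteration, each using Algorithm 2 on $\lfloor n/T\rfloor$ fresh samples with confidence parameter $\delta/T$. With probability at least $1-\delta$,

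$$
J(\pi^*)-J(\pi_T)=\tilde O\Big(R\,\big(d^3d_w/n\big)^{1/p_\star}\Big).
$$

Under (E) alone, the corrector hypothesis holds with $\phi_w\equiv1$. Theorem 3.1 with $d=1$ then shows that the exponent of $n$ is optimal. If the span of $\phi_w$ contains a factor-$\Lambda$ approximation of each $d^\pi_\mu/\mu$, the theorem also applies with the exponent for $(\Lambda,0)$. The proofs are in Appendix D.

## 6 Conclusion

With a realizable value class, a multiplicative error in the density ratio causes no bias. It changes the exponent of the rate, and we have determined that exponent exactly. Three questions remain.

**(i)** Our efficient control algorithm needs all greedy policies to be covered, while the single-policy guarantee uses enumeration. We do not know whether one algorithm can have both properties.

**(ii)** Algorithm 2 takes $p_\star$ as an input, and we have not optimized its dependence on $d$.

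**(iii)** The lower bound concerns independent transitions. Long trajectories may allow a smaller exponent.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Huang, J. and Jiang, N. (2022). On the convergence rate of off-policy policy optimization methods with density-ratio correction. *AISTATS*.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
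- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. (2023). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
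- van der Laan, L. and Kallus, N. (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xie, T. and Jiang, N. (2020). $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
- Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

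## Appendix A: Useful Lemma and Proof of Property 2.3

We use Hoeffding's inequality and the following standard form of Bernstein's inequality.

**Lemma A.1.** Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|\le b$ and $\mathbb EY_i^2\le v$. Each of the two bounds
$$
\pm(\hat{\mathbb E}Y-\mathbb EY)\le\sqrt{2vt/n}+bt/(3n)
$$
holds with probability at least $1-e^{-t}$.

**Proof of Property 2.3.** Fix $p$ and write $a,b,\Gamma$ for $a_p,b_p,\Gamma(p)$. For $u\in[1,\Lambda]$, put
$$
t_u=(pbu)^{-k},\qquad G(u)=b(u-\sigma)+au^{-k}.
$$
The definitions give
$$
\Gamma\,(1-1/p)\,t_u=au^{-k},\qquad t_u^{1-p}/p=bu,\qquad G(1)=G(\Lambda)=1. \tag{5}
$$
Since $G$ is strictly convex, $G\le1$ on $[1,\Lambda]$, and $G'(1)<0<G'(\Lambda)$.

**(a)** For $y,z\ge0$, Young's inequality gives
$$
y^{p-1}z\le(1-1/p)\,t_u\,y^p+t_u^{1-p}z^p/p .
$$
Using (5), $\gamma\le\Gamma$ and $G\le1$, we obtain
$$
y^{p-1}(y-\gamma z)\ \ge\ b\big((u-\sigma)y^p-\gamma uz^p\big). \tag{6}
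$$

Substitute $y=h(x)$, $z=h(x')$ and $u=u(x)$, and integrate against $\rho(x)P^\pi(x'|x)$. By (2), the right side has a nonnegative integral. This proves (3) for $\bar p=p$.

For $\bar p>p$, apply that case to $h^{\bar p/p}$. Write $h'=h(x')$, and let $\mathbb E$ denote the same integral. Hölder's inequality gives
$$
\mathbb E[h^{\bar p-1}h']\le\big(\mathbb E[h^{\bar p-\bar p/p}\,h'^{\,\bar p/p}]\big)^{p/\bar p}\big(\mathbb E h^{\bar p}\big)^{1-p/\bar p}\le\gamma^{-p/\bar p}\,\mathbb Eh^{\bar p}.
$$
This is (3).

**(b)** By (5), $uG'(u)=bu(1-\Gamma t_u^p)$. For $u\in\{1,\Lambda\}$, (5) also gives
$$
1-\Gamma t_u=b\,(u-\sigma-\Gamma ut_u^p)=uG'(u)-b\sigma. \tag{7}
$$
Since $G'(1)<0$, we have $\Gamma t_1>1$. Since $G'(\Lambda)>0$, we have $\Gamma t_\Lambda^p<1$, and then $\Gamma<1$ implies $\Gamma t_\Lambda<1$. So a unique $q\in(0,1)$ satisfies $\Gamma(qt_1+(1-q)t_\Lambda)=1$.

Averaging (7) with weights $q$ and $1-q$ gives
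$$
\Gamma\big(qt_1^p+(1-q)\Lambda t_\Lambda^p\big)=q+(1-q)\Lambda-\sigma .
$$
Now (4) holds with $(t_+,t_-)=(ct_1,ct_\Lambda)$, for any $c$ with $\Gamma/\gamma<c<(\Gamma/\gamma)^{1/p}$.

**(c)** The function $\Gamma$ is continuous, and $\Gamma(p)\to1$ as $p\to\infty$. So $p_c$ is finite.

It remains to rule out $1<p'<p$ with $\Gamma(p')\ge\gamma>\Gamma(p)$. Let $(u,t)$ equal $(1,t_+)$ with probability $q$ and $(\Lambda,t_-)$ otherwise. Apply (6) at exponent $p'$, with $y=1$ and $z=t^{p/p'}$. The second part of (4) then gives $\gamma\mathbb E\,t^{p/p'}<1$. But Jensen's inequality and the first part of (4) give $\gamma\mathbb E\,t^{p/p'}>\gamma^{1-p/p'}>1$, a contradiction. ∎

## Appendix B: The Analysis of the Lower Bound

### B.1 Parameters

Choose $p\in(2,p_c)$ so close to $p_c$ that $(d/n)^{1/p}\ge\frac12(d/n)^{1/p_c}$. Put $\varepsilon=\frac18(d/n)^{1/p}$, and take $q,t_\pm$ from Property 2.3(b).

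The inequalities (4) are strict. After an arbitrarily small perturbation, we may therefore assume that $q$ is rational and that $t_\pm$ are integer powers of some $\zeta\in(1,2]$.

The construction of $(q,t_1,t_\Lambda)$ in Appendix A needs only $\Gamma(p)<1$, and it is continuous in $p$. Since $\Gamma(p_c)=\gamma$, these numbers converge as $p\uparrow p_c$, with $q$ converging inside $(0,1)$. We can thus keep $q$ bounded away from $0$ and $1$, and $t_+$ bounded above, uniformly in $n$ and $d$. Also $t_+>1/\gamma$ by (4).

Below, a *constant* is a quantity bounded above and below by positive numbers that depend only on $(\Lambda,\sigma,\gamma)$.

### B.2 The MDPs

There are two absorbing states, $\oplus$ with reward $1$ and $\ominus$ with reward $0$. All other rewards equal $1/2$. To *exit with bias $y$* means to move to $\oplus$ with probability $(1+y)/2$ and to $\ominus$ otherwise.

We normalize values as $v=2(1-\gamma)Q-1$. Then $v(\oplus)=1$ and $v(\ominus)=-1$. Elsewhere, the Bellman equation reads $v=\gamma P^\pi v$.

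There are $d$ blocks, and block $i$ has a hidden sign $\chi_i\in\{\pm1\}$. It contains a decision state $s_i$ and chain states $(i,z,l)$, with index $l\in[N]$ and level
$$
z\in\{\varepsilon\zeta^j:\ j\ge1,\ \varepsilon\zeta^j\le t_+\}.
$$
Only decision states have more than one action.

In each level of each block, a hidden subset of $qN$ indices has type $(u,t)=(1,t_+)$. The other indices have type $(u,t)=(\Lambda,t_-)$. Let $\mathbb E_t$ denote the average over the two types, with weights $q$ and $1-q$.

Define $f(z)=(z-\varepsilon)_++(z-\varepsilon)_+^2$. For a level $z\le1$, put $z_0=z-\varepsilon\in(0,1]$. Since $f$ is convex and nondecreasing, (4) gives
$$
\gamma\mathbb E_tf(zt)\ge\gamma f(z/\gamma)\ge z_0+z_0^2/\gamma .
$$
Therefore
$$
\eta(z):=1-\frac{f(z)}{\gamma\mathbb E_tf(zt)}\ \in\ \big[(1-\gamma)z_0/2,\ 1\big).
$$

For a small constant $c_0$, the chain states move as follows.

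- A state with $z>1$, called a *top* state, exits with bias $\chi_ic_0f(z)/\gamma$.
- A state with $z\le1$ exits with probability $\eta=\eta(z)$, with bias
$$
y=\chi_ic_0\,\frac{f(z)-\gamma(1-\eta)f(zt)}{\gamma\eta}.
$$
- Otherwise that state moves to level $zt$, and the new index is drawn with probability proportional to its value of $u-\sigma$. If $zt\le\varepsilon$, it exits with bias $0$ instead.

By construction, $v=\chi_ic_0f(z)$ solves the Bellman equation on the chain. The definition of $\eta$ gives
$$
\mathbb E_t\,y=0\quad\text{at every level }z\le1. \tag{8}
$$

We also have $0\le\gamma(1-\eta)f(zt)\le f(z)/q$ and $f(z)\le2z_0$. Hence $|y|\le4c_0/(q\gamma(1-\gamma))$. Choose $c_0$ so that every bias, including those of top states, is at most $y_0:=(\Lambda-1)/(\Lambda+1)$ in absolute value.

### B.3 The flow and the decision states

Fix a block. Let $\mu_0$ be the distribution on its chain with level probabilities $\mu_0(z)\propto z^{-p}$ and a uniform index. Let $P_0$ be the transition kernel restricted to the chain, and put $m=u\mu_0$.

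By (4), the mass that $\gamma mP_0$ puts on level $z$ is at most
$$
\gamma\big(qt_+^p+(1-q)\Lambda t_-^p\big)\mu_0(z)\ \le\ \mathbb E_t[u-\sigma]\,\mu_0(z).
$$
This mass is spread in proportion to $u-\sigma$. Hence
$$
\beta:=m-\sigma\mu_0-\gamma mP_0\ \ge\ 0,\qquad m=\sum_{j\ge0}\gamma^j(\sigma\mu_0+\beta)P_0^j. \tag{9}
$$

A level $z\le\varepsilon t_+$ receives nothing through a step $t_+$. On such a level, $\beta(z)\ge\gamma qt_+^p\mu_0(z)\ge q\mu_0(z)$. The level distribution is a truncated geometric law, so
$$
\mu_0\big(\varepsilon\sqrt{t_+}<z\le\varepsilon t_+\big)\ge t_+^{-p/2}-t_+^{-p},\qquad \mu_0(z>1)\le(2\varepsilon)^p. \tag{10}
$$
Put $c_1=q(t_+^{-p/2}-t_+^{-p})$, which is a constant. The total mass $|\beta|$ lies in $[c_1,\Lambda]$, and $\mathbb E_\beta f\ge c_1(\sqrt{t_+}-1)\varepsilon$.

At $s_i$, the action *skip* exits with bias $0$. The action *enter* draws a chain state from $\beta/|\beta|$. Their normalized values are $0$ and $\chi_ig$, where
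$$
g=\gamma c_0\,\mathbb E_\beta f/|\beta|\ \ge\ c_2\varepsilon
$$
for a constant $c_2$.

No transition leads to a decision state, so $Q^\pi$ is the same for all policies. It is affine in $\chi$ and does not depend on the hidden subsets. Let $\mathcal Q$ consist of these $2^d$ functions. This proves item 2.

### B.4 Coverage

Let $\omega\le1/9$ be a constant. Under (E), take it small enough that $(1+3\omega)/(1-3\omega)\le C$.

- The data distribution $\mu$ equals $(\omega/d)\mu_0$ on each chain, and gives mass $\omega c_1/d$ to each decision pair.
- The initial distribution $\nu$ gives mass $\omega_0/d$ to each $s_i$, where $\omega_0=\omega c_1/\Lambda$.
- Both split their remaining mass equally between $\oplus$ and $\ominus$.

Fix any policy. On decision pairs, $d^\pi\le\mu$ and $d^\pi_\mu\le\mu$. On each absorbing state, both occupancies are at most $(1+3\omega)/2$, while $\mu\ge(1-3\omega)/2$. On the chain of block $i$, (9) gives
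$$
d^\pi=(1-\gamma)\gamma\,\frac{\omega_0\,\pi(\mathrm{enter}\,|\,s_i)}{d\,|\beta|}\sum_{j\ge0}\gamma^j\beta P_0^j\ \le\ \frac{\omega_0}{d\,c_1}\,m\ \le\ \mu. \tag{11}
$$
In particular, $w^\pi\le2$ everywhere.

*Condition (E), with $\sigma=1$.* Starting from $\mu$, the discounted inflow from a decision state into its chain is at most $(\omega/d)\beta$. By (9), on the chain,
$$
d_\mu^\pi/(1-\gamma)\le(\omega/d)\,m\le\Lambda\mu .
$$
Since $(1-\gamma)\Lambda=C$, condition (E) holds. We take $\mathcal W=\{1\}$.

*Condition (A), with $\sigma=0$.* The sum in (11) equals $m=u\mu_0$. So on each chain, $w^\pi$ is $u$ times a known number. On decision pairs, $w^\pi$ is known. On each absorbing state, $d^\pi$ lies between $1-y_0$ and $1+y_0$ times the known value it would have if all biases were zero. Since $(1+y_0)/(1-y_0)=\Lambda$, there is a known $w$ with $w\le w^\pi\le\Lambda w$. We let $\mathcal W$ contain one such function for each $\pi\in\Pi$.

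This proves items 1 and 3.

### B.5 Indistinguishability

Draw $\chi$ and all hidden subsets uniformly and independently. The *reduced data* are obtained by deleting the index $l$ of every chain state. By (8), the law of a reduced tuple depends on $\chi_i$ only through transitions that start from a top state of block $i$.

We next show that the indices carry almost no information. Generate the data with fixed hidden subsets, and then apply an independent uniform permutation of $[N]$ to each level of each block. This gives the correct law.

Given the levels and types, the indices before permutation are independent and uniform within their types. The probability that two of the at most $2n$ observed chain states coincide is therefore at most $2n^2/(N\min\{q,1-q\})$. Take $N$ large enough that this is at most $1/8$.

If no two coincide, the permuted indices are uniformly random distinct labels, whatever the types and signs are. So the joint law of $\chi$ and the data is within total variation $1/8$ of an *ideal experiment*. In that experiment, the learner sees only the reduced data and independent randomness.

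Let $E_i$ be the event that no tuple starts from a top state of block $i$. By (10),
$$
\Pr(E_i)\ge1-n(\omega/d)(2\varepsilon)^p\ge1/2 .
$$
In the ideal experiment, on $E_i$, the sign $\chi_i$ is uniform given the data and the other signs. In the real experiment, the expected probability that $\hat\pi$ takes the wrong action at $s_i$ is thus at least $1/4-1/8$. Summing over the blocks,
$$
\mathbb E[J(\pi^*)-J(\hat\pi)]\ \ge\ \frac{\omega_0\,g}{16(1-\gamma)}\ \ge\ c\,(d/n)^{1/p_c}.
$$
Some member of the family attains this average. Theorem 3.1 follows. ∎

**Proof of Corollary 3.2.** Let $\pi_\theta$ enter with probability $\frac12+\frac14\cos\theta$ at $s_1$, and with probability $\frac12+\frac14\sin\theta$ at $s_2$. Then
$$
\nabla_\theta J(\pi_\theta)=g'(\chi_2\cos\theta-\chi_1\sin\theta),\qquad g'=\frac{\omega_0g}{16(1-\gamma)}.
$$
Its absolute value is at most $\sqrt2g'$. Averaged over $\chi_2$, its absolute value is $g'\max\{|\cos\theta|,|\sin\theta|\}\ge g'/\sqrt2$. Using $E_2$ and the total variation bound, the expected gradient norm is at least $g'/(2\sqrt2)-\sqrt2g'/8=\sqrt2g'/8$. ∎

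## Appendix C: Missing Proofs for Strategy 1

### C.1 Proof of Theorem 4.1

**Step 1: true value functions are accepted.** Fix $\pi'\in\Pi$ and $Q=Q^{\pi'}$, and condition on $x_1,\dots,x_n$. The TD errors are independent and have mean zero. Each lies in an interval of length one.

On the sample, $\Psi(Q)$ contains at most $(n+1)|\mathcal Q||\mathcal W|$ distinct nonzero functions. By Hoeffding's inequality, each test fails with probability at most $e^{-2n\alpha}$. We work on the event that none fails, for any $\pi'$.

**Step 2: accepted functions have small tested residuals.** Let $w$ be the corrector of the comparator $\pi$. Put
$$
\bar p=\begin{cases}(3p-2)/2,&p>2,\\ 2,&p<2,\end{cases}\qquad c=1-\gamma^{1-p/\bar p},\qquad M=\frac{2\kappa^{3/2}}{1-\gamma},\qquad\bar\alpha=B\alpha .
$$
Bernoulli's inequality gives $(1-\gamma)/\kappa\le c\le1-\gamma$. Also $\tau_0^{\max\{2,p\}}=4M^2\bar\alpha$.

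Fix $Q\in\mathcal Q$, and write $\Delta=(1-\gamma)(Q^\pi-Q)\in[-1,1]$ and $S=\mathbb E_\rho\Delta_+^{\bar p}$. We use $f_1(z)=z_+^{\bar p-1}$. When $p>2$, we also use $f_2(z)=(z-\tau_0)_+^{p-1}$. Both satisfy $f(z)^2\le z_+^{\bar p}$ on $[-1,1]$. By the Bellman equation,
$$
I(f):=\mathbb E\big[wf(\Delta)\,\mathrm{td}^\pi_Q\big]=\mathbb E_\rho\big[f(\Delta)(\Delta-\gamma P^\pi\Delta)\big].
$$

Lemma A.1 gives at most three bounds, each failing with probability at most $e^{-n\alpha}$:
$$
I(f)\le\hat{\mathbb E}\big[wf(\Delta)\mathrm{td}^\pi_Q\big]+\sqrt{2\bar\alpha S}+\bar\alpha,\qquad \alpha\,\hat{\mathbb E}\big[w^2\Delta_+^{\bar p}\big]\le2\bar\alpha S+\bar\alpha^2. \tag{12}
$$
Take a union bound over $Q$. Together with Step 1, the total failure probability is at most $\delta$.

Now suppose $Q$ is accepted for $\pi$. We claim that
$$
\hat{\mathbb E}\big[wf(\Delta)\mathrm{td}^\pi_Q\big]\le\sqrt{\kappa\,\alpha\,\hat{\mathbb E}[w^2\Delta_+^{\bar p}]}. \tag{13}
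$$
For $p<2$, this follows from the test $w(Q^\pi-Q)_+$.

For $p>2$, write $f(\Delta)=\int_0^1f'(\tau)\mathbf 1\{\Delta>\tau\}\,d\tau$, and note that $0\le f'(\tau)\le\bar p\,\tau^{p-2}$. By the threshold tests with $Q'=Q^\pi$ and the Cauchy–Schwarz inequality, the left side of (13) is at most
$$
\sqrt\alpha\int_0^1\bar p\,\tau^{p-2}\sqrt{\hat{\mathbb E}[w^2\mathbf 1\{\Delta>\tau\}]}\,d\tau\ \le\ \sqrt\alpha\,\bar p\left(\int_0^1\tau^{2p-3-\bar p}d\tau\right)^{1/2}\left(\frac{\hat{\mathbb E}[w^2\Delta_+^{\bar p}]}{\bar p}\right)^{1/2}.
$$
The last integral equals $2/(p-2)$, and $2\bar p/(p-2)\le\kappa$. This proves (13).

Since $\sqrt\kappa+1\le cM$, the bounds (12) and (13) yield
$$
I(f)\le cM\big(\sqrt{2\bar\alpha S}+\bar\alpha\big). \tag{14}
$$

**Step 3: small residuals imply small error.** Apply (3) with $h=\Delta_+$. Since $\Delta\le\Delta_+$, we get $I(f_1)\ge cS$. Then (14) gives $S\le S/2+M^2\bar\alpha+M\bar\alpha$, so
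$$
S\le4M^2\bar\alpha .
$$
If $p<2$, it follows that $\mathbb E_\rho\Delta_+\le\sqrt S\le\tau_0$, because $\rho$ has mass at most one.

If $p>2$, let $h=(\Delta-\tau_0)_+$. Then $\Delta\le h+\tau_0$, with equality wherever $h>0$. By (3) at exponent $p$,
$$
I(f_2)\ \ge\ \mathbb E_\rho\big[h^{p-1}(h-\gamma P^\pi h)\big]+(1-\gamma)\tau_0\,\mathbb E_\rho h^{p-1}\ \ge\ (1-\gamma)\tau_0\,\mathbb E_\rho h^{p-1}.
$$
On the other hand, (14) and the bound on $S$ give $I(f_2)\le4cM^2\bar\alpha\le(1-\gamma)\tau_0^p$. So $\mathbb E_\rho h^{p-1}\le\tau_0^{p-1}$, and hence $\mathbb E_\rho h\le\tau_0$.

In both cases,
$$
\mathbb E_\rho\Delta_+\le2\tau_0. \tag{15}
$$

**Step 4: pessimism.** We have $(1-\gamma)\nu^\pi\le d^\pi\le\Lambda\rho$. By (15), every $Q$ accepted for $\pi$ satisfies
$$
Q(\nu,\pi)\ge J(\pi)-2\Lambda\tau_0/(1-\gamma)^2 .
$$
By Step 1, $J(\hat\pi)$ is at least the pessimistic value of $\hat\pi$. That value is at least the pessimistic value of $\pi$, which proves the theorem. ∎

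### C.2 Proof of Corollary 4.2

Let $\pi_Q$ be greedy for $Q$, and write $\mathrm{td}_Q=\mathrm{td}_Q^{\pi_Q}$. Accept $Q$ if $|\hat{\mathbb E}[\psi\,\mathrm{td}_Q]|\le\sqrt{\alpha\hat{\mathbb E}\psi^2}$ for all $\psi$ of the form $\mathbf 1\{\pm(Q'-Q)>\tau\}$ or $(\pm(Q'-Q))_+$. Output $\hat\pi=\pi_Q$ for any accepted $Q$.

As in Step 1, $Q^*$ is accepted. With $\Delta=(1-\gamma)(Q^*-Q)$, greediness gives
$$
\Delta-\gamma P^{\pi^*}\Delta\ \le\ \mathbb E[\mathrm{td}_Q\mid x]\ \le\ \Delta-\gamma P^{\pi_Q}\Delta .
$$
Step 3 uses only a lower bound on the conditional mean of the TD error. So Steps 2 and 3 apply to $(\Delta,\mathrm{td}_Q,\pi^*)$, and also to $(-\Delta,-\mathrm{td}_Q,\pi_Q)$. There are at most $14n|\mathcal Q|$ events in the union bound. We obtain $\mathbb E_\mu\Delta_+\le2\tau_0$ and $\mathbb E_\mu(-\Delta)_+\le2\tau_0$.

By the performance difference identity and greediness,
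$$
J(\pi^*)-J(\hat\pi)\le(1-\gamma)^{-2}\,\mathbb E_{s\sim d^{\hat\pi}}\big[\Delta(s,\pi^*)-\Delta(s,\hat\pi)\big].
$$
The law of $(s,\hat\pi(s))$ is $d^{\hat\pi}\le C\mu$. The law of $(s,\pi^*(s))$ is
$$
(1-\gamma)\nu^{\pi^*}+\gamma d^{\hat\pi}P^{\pi^*}\le C\big(\mu+\gamma\mu P^{\pi^*}\big)\le C\Lambda\mu .
$$
The corollary follows. ∎

## Appendix D: Missing Proofs for Strategy 2

### D.1 Proof of Theorem 5.1

**Step 1: the ellipsoid is valid.** Let $e_j=y_j-X_j\xi^\pi$. Condition on the earlier batches and on the pairs $x_i$ of batch $j$. Then $H_j$ is fixed and has rank at most $dd_w$. The entries of $e_j$ are independent and centered, and each lies in an interval of length at most $R$.

Apply Hoeffding's inequality along an orthonormal basis of the range of $H_j$. This gives $\|H_je_j\|^2\le dd_wR^2\ell$, except with probability $2dd_we^{-2\ell}$.

On these events, the objective in line 3 of Algorithm 2 is at most $2R^2$ at $\xi^\pi$. The objective is a nonnegative quadratic with Hessian $2A_K$. Hence $\|\hat\xi-\xi^\pi\|_{A_K}^2\le2R^2$, and
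$$
|\hat Q-Q^\pi|\le\sqrt2R\,h_K\quad\text{everywhere.} \tag{16}
$$

**Step 2: a wide ellipsoid shrinks.** Let $w$ be the corrector. Put
$$
S_j=\mathbb E_\rho h_j^{\bar p},\qquad \bar S=\frac{32B\lambda}{c^2n_0}.
$$
Condition on the earlier batches and suppose $S_j\ge\bar S$. We drop the index $j$, and note that $0\le h\le1$.

Let $Z$ have rows $w(x_i)h(x_i)^{\bar p-2}A^{-1/2}\phi(x_i)$. Its columns lie in the range of $H$, because $w$ is in the span of $\phi_w$. By the Cauchy–Schwarz inequality,
$$
\langle Z,XA^{-1/2}\rangle\ \ge\ \sum_iU_i,\qquad U_i:=w(x_i)h(x_i)^{\bar p-1}\big(h(x_i)-\gamma h(s_i',\pi)\big).
$$
Also $\|Z\|_F^2\le B\sum_iV_i$, where $V_i:=w(x_i)h(x_i)^{\bar p}$.

Both $U_i$ and $V_i$ are bounded by $B$ in absolute value, and both have second moment at most $BS$. We have $\mathbb EV_i=S$. By (3) with $p=p_\star$, we have $\mathbb EU_i\ge cS$. Since $n_0S\ge32B\ell/c^2$, Lemma A.1 gives
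$$
\sum_iU_i\ge n_0cS/2,\qquad\sum_iV_i\le2n_0S,
$$
except with probability $2e^{-\ell}$. Using $HZ=Z$, we get
$$
\|HXA^{-1/2}\|_F^2\ \ge\ \frac{\langle Z,XA^{-1/2}\rangle^2}{\|Z\|_F^2}\ \ge\ \frac{n_0c^2S}{8B}\ \ge\ 4\lambda .
$$
For positive semidefinite $Y$, $\det(I+Y)\ge1+\operatorname{tr}Y$. Therefore $\det A_{j+1}\ge5\det A_j$.

**Step 3: the ellipsoid cannot stay wide.** The total failure probability is at most $4Kdd_we^{-\ell}=\delta$.

The rows of each $X_j$ have norm at most $2$, and $\lambda\ge1$. So $A_K\preceq(1+4n)I$, and $\log\det A_K<K$. By Step 2, some $j<K$ must have $S_j<\bar S$. Since $h_K\le h_j$, also $\mathbb E_\rho h_K^{\bar p}<\bar S$.

Combining this with (16), Hölder's inequality and $n_0\ge n/(2K)$ proves the explicit bound. The $\tilde O$ form follows from $c\ge(1-\gamma)/(\bar p\log n)$ and $n^{-1/\bar p}\le e^{1/4}n^{-1/p_\star}$. ∎

### D.2 Proof of Theorem 5.2

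Start from any $\pi_0\in\Pi_g$. Let $\hat Q_t$ be the estimate of $Q^{\pi_t}$, and let $\pi_{t+1}$ be greedy for $\hat Q_t$. By Theorem 5.1 and $w\ge w_0$, with probability at least $1-\delta$,
$$
\mathbb E_\mu|\hat Q_t-Q^{\pi_t}|\le\varepsilon_n\quad\text{for all }t<T,\qquad \varepsilon_n=\tilde O\big(R(d^3d_w/n)^{1/p_\star}\big).
$$

Exact policy iteration stays in $\Pi_g$ and reaches $\pi^*$ in finitely many steps. So $\pi^*\in\Pi_g$.

Put $L=C/(1-\gamma)$ and $m^\pi=d^\pi_\mu/(1-\gamma)$. For every $\pi\in\Pi_g$, condition (E) gives
$$
\mu\le m^\pi\le L\mu,\qquad\gamma\mu P^\pi\le L\mu,\qquad\nu^\pi\le L\mu .
$$
The performance difference identity reads
$$
\mathbb E_\mu[Q^\pi-Q^{\pi_t}]=\mathbb E_{m^\pi}\big[\gamma(P^\pi-P^{\pi_t})Q^{\pi_t}\big].
$$
Replacing $Q^{\pi_t}$ by $\hat Q_t$ on the right changes it by at most $2L^2\varepsilon_n$.

Let $g_t=\mathbb E_\mu[Q^*-Q^{\pi_t}]$ and $G_t=\gamma(P^{\pi_{t+1}}-P^{\pi_t})\hat Q_t$. By greediness, $G_t\ge0$ and $G_t\ge\gamma(P^{\pi^*}-P^{\pi_t})\hat Q_t$. Apply the identity with $\pi=\pi_{t+1}$ and with $\pi=\pi^*$. This gives
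$$
g_t-g_{t+1}\ge\mathbb E_\mu G_t-2L^2\varepsilon_n,\qquad g_t\le L\,\mathbb E_\mu G_t+2L^2\varepsilon_n .
$$
So $g_{t+1}\le(1-1/L)g_t+4L^2\varepsilon_n$. Since $g_0\le R$, it follows that $g_t\le Re^{-t/L}+4L^3\varepsilon_n$.

Finally, $\pi_T$ is greedy for $\hat Q_{T-1}$, and $Q^*\ge Q^{\pi_t}$ pointwise. Therefore
$$
\begin{aligned}
J(\pi^*)-J(\pi_T)&\le(Q^*-\hat Q_{T-1})(\nu,\pi^*)+(\hat Q_{T-1}-Q^{\pi_T})(\nu,\pi_T)\\
&\le L\,(2g_{T-1}+g_T+2\varepsilon_n)\\
&=O\big(L^4\varepsilon_n+LR/n\big).
\end{aligned}
$$
This is the claimed bound. ∎
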